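# A two-step inertial algorithm for the split feasibility problem with multiple output sets: exactly which blocks of sets may be used in arbitrary order

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H09, 47J25, 90C25

**Keywords:** Split feasibility problem; Two-step inertial method; Multiple output sets; Unrestricted products of projections

**Abstract.** Okeke, Okorie, Nwakpa and Mewomo proved weak convergence of a two-step inertial CQ algorithm for the consistent split feasibility problem with finitely many output sets in real Hilbert spaces. Their algorithm examines every output set at every iteration. We let it examine only one block of sets from a prescribed family $\mathcal B$, in any order that reaches each set infinitely often. Under parameter conditions weaker than theirs, we prove that weak convergence holds for all problems and all such orders if and only if, for each $B\in\mathcal B$, the differences $B'\setminus B$, $B'\in\mathcal B$, are totally ordered by inclusion. The necessity proof yields four closed convex cones, one of them a hyperplane, and a product of the projections onto them that does not converge weakly. Thus the Amemiya–Ando theorem on products of projections does not extend from subspaces to convex sets.

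## 1. Introduction

Let $H,H_1,\dots,H_N$ be real Hilbert spaces. Given nonempty closed convex sets $C\subset H$ and $Q_i\subset H_i$, and bounded linear operators $\mathcal T_i:H\to H_i$, the split feasibility problem with multiple output sets asks for a point of

$$\Gamma:=C\cap\bigcap_{i=1}^N\mathcal T_i^{-1}(Q_i).\tag{1.1}$$

The case $N=1$ goes back to Censor and Elfving [1], and its standard solution method is Byrne's CQ algorithm [2]. Reich et al. [3] treated general $N$. The method of [4] avoids operator norms and builds each step from the most violated output sets.

Okeke et al. [5] added two-step inertia to that method. Their main result [5, Theorem 3.7] is weak convergence to a point of $\Gamma$. To find the most violated sets, however, their algorithm must apply all $N$ operators and all $N$ output projections at every iteration.

In convex feasibility it is standard to examine only a block of constraints at each step. The usual weak convergence theorems then require every constraint to return within a bounded number of steps [6,7]. Removing this bound is an old problem, even for plain projections onto finitely many intersecting sets. Amemiya and Ando [8] proved weak convergence in every order for subspaces. Nonlinear versions were studied by Bruck [9], and Dye and Reich [10] proved the result for three closed convex sets. Borodin and Kopecká [11] record the general convex case as open, and we know of no earlier solution. The examples in [12–14] fail to converge in norm, but they do converge weakly.

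In this paper we determine which families of blocks can be used in arbitrary order in the algorithm of [5]. Assume that $\Gamma\ne\emptyset$, that the parameters satisfy Assumption 3.2 below, and that each output set is examined infinitely often.

1. If the family has the *chain property* of Definition 2.3, the algorithm converges weakly, however long individual sets are neglected (Theorem 3.7). The main theorem of [5] is the case of the single block $\{1,\dots,N\}$.
2. If the family lacks this property, weak convergence fails for some problem and some order. This happens for every admissible choice of inertia and relaxation, and every constant step factor (Theorem 4.4).
3. In particular, weak convergence of unrestricted products of projections fails for four convex sets (Corollary 4.6). By [10], four is the least possible number.

The positive result adapts the first-exit argument of [8,10,11] and uses an energy function of the kind found in [5,15]. The counterexample borrows slow rotations from [12–14], and the use of a hyperplane with a nearby cone from [12,13]. Its new ingredient is the path in Lemma 4.2.

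Section 2 collects the tools. Section 3 proves weak convergence, and Section 4 proves that the chain property is necessary. Section 5 gives examples.

## 2. Preliminaries

We write $[N]=\{1,\dots,N\}$ and use $\rightharpoonup$ for weak convergence. The metric projection onto a nonempty closed convex set $K$ is denoted by $P_K$.

**Lemma 2.1** ([16]). *For $x\in H$ and $p\in K$,*

$$\langle x-P_Kx,x-p\rangle\ge\|x-P_Kx\|^2,\qquad \|P_Kx-p\|^2\le\|x-p\|^2-\|x-P_Kx\|^2.$$

*The map $(1-\chi)I+\chi P_K$ is nonexpansive for $\chi\in[0,2]$, and $\operatorname{dist}(\cdot,K)$ is weakly lower semicontinuous.*

**Lemma 2.2** (Opial; see [16]). *Let $\Gamma\ne\emptyset$. If $\lim\|x_n-p\|$ exists for every $p\in\Gamma$, and all weak sequential cluster points of $\{x_n\}$ lie in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

**Definition 2.3.** A *block family* is a collection $\mathcal B$ of nonempty subsets of $[N]$ whose union is $[N]$. It has the *chain property* if, for every $B\in\mathcal B$, the sets $B'\setminus B$, $B'\in\mathcal B$, are totally ordered by inclusion. A sequence $\{I_n\}$ of subsets of $[N]$ is *fair* if each index belongs to infinitely many $I_n$.

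**Lemma 2.4.** *Let $\mathcal B$ have the chain property, and let $J$ be a union of members of $\mathcal B$. If $B,B'\in\mathcal B$ satisfy $B\subset J$ and $B'\not\subset J$, then $J\subsetneq B\cup B'$.*

**Proof.** Take $B''\in\mathcal B$ with $B''\subset J$. The set $B'\setminus B$ has an element outside $J$, so it is not contained in $B''\setminus B$. The chain property gives the reverse inclusion, whence $B''\subset B\cup B'$. Thus $J\subset B\cup B'$, and the inclusion is strict because $B'\not\subset J$. □

## 3. Weak convergence result

**Assumption 3.1.** The spaces, sets and operators are as in (1.1), and $\Gamma\ne\emptyset$.

**Assumption 3.2.** The step factors $\chi_n$ lie in a compact subinterval of $(0,2)$. Moreover, $\rho\in(0,1)$, $\beta\le0\le\vartheta$, and $m:=\vartheta+|\beta|$ satisfies

$$m<1,\qquad \rho\,m(1+m)\le(1-\rho)(1-m)^2.\tag{3.1}$$

**Algorithm 3.3.** Two-step inertial algorithm with blocks

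**Step 0.** Take $x_{-1},x_0,x_1\in H$ and put $n=1$.

**Step 1.** Form $y_n=x_n+\vartheta(x_n-x_{n-1})+\beta(x_{n-1}-x_{n-2})$.

**Step 2.** Choose a nonempty set $I_n\subset[N]$ and put

$$d_n=\max_{i\in I_n}\|(I-P_{Q_i})\mathcal T_iy_n\|.$$

Choose weights $\lambda_{i,n}\ge0$ with sum one, supported on the indices in $I_n$ that attain this maximum. Put

$$g_n=\sum_{i\in I_n}\lambda_{i,n}\mathcal T_i^*(I-P_{Q_i})\mathcal T_iy_n,\qquad 
\gamma_n=\begin{cases}\chi_nd_n^2/\|g_n\|^2,&g_n\ne0,\\0,&g_n=0.\end{cases}$$

**Step 3.** Set $w_n=P_C(y_n-\gamma_ng_n)$ and $x_{n+1}=(1-\rho)y_n+\rho w_n$. Increase $n$ and return to Step 1.

**Remark 3.4.**

1. The choice $I_n=[N]$ gives [5, Algorithm 3.3].
2. The parameter conditions in [5, Assumption 3.2] imply (3.1). Parts (a) and (b) there give $\vartheta\ge0$ and $\vartheta-1<\beta\le0$. The expression that part (c) requires to be nonpositive equals
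$$\rho\,m(1+m)-(1-\rho)(1-m)^2+4(1-\rho)\vartheta|\beta|.$$
The triple $(\rho,\vartheta,\beta)=(0.2,0.3,-0.2)$ satisfies (3.1) but not part (c).
3. For $\beta=0$, (3.1) is the nonstrict form of condition (18) in [15].

Put $\nu=(1-\rho)/\rho$, $\kappa_1=\nu(1-m)$ and $\kappa_2=(m+\kappa_1)|\beta|$. For $\xi=(\xi_1,\xi_2,\xi_3)\in H^3$, define

$$\zeta(\xi)=\xi_1+\vartheta(\xi_1-\xi_2)+\beta(\xi_2-\xi_3),$$

$$E(\xi)=\|\xi_1\|^2-\vartheta\|\xi_2\|^2-\beta\|\xi_3\|^2+\kappa_1\|\xi_1-\xi_2\|^2+\kappa_2\|\xi_2-\xi_3\|^2.$$

**Lemma 3.5.** *Under Assumption 3.2, $|\xi|:=\sqrt{E(\xi)}$ is a continuous seminorm on $H^3$, and $|\xi|\ge c_0\|\xi_1\|$ for some $c_0>0$. If $w\in H$ and $\xi_0=(1-\rho)\zeta(\xi)+\rho w$, then*

$$E(\xi_0,\xi_1,\xi_2)\le E(\xi)+\rho\big(\|w\|^2-\|\zeta(\xi)\|^2\big).\tag{3.2}$$

**Proof.** Write $\zeta=\zeta(\xi)$, $u=\xi_1-\xi_2$ and $u'=\xi_2-\xi_3$. Then

$$E(\xi)\ge(1-\vartheta)\|\xi_1\|^2+2\vartheta\langle\xi_1,u\rangle+(\kappa_1-\vartheta)\|u\|^2.$$

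The form on the right has determinant $(1-\vartheta)\kappa_1-\vartheta$. This is positive when $m=0$. It is also positive when $m>0$, because (3.1) gives $(1-\vartheta)\kappa_1\ge m(1+m)>\vartheta$. Hence $E$ is a continuous quadratic form with $E(\xi)\ge c_0^2\|\xi_1\|^2$ for some $c_0>0$. This proves the first assertion.

Let $A=\vartheta\|u\|^2+|\beta|\|u'\|^2$. We have $\|\vartheta u+\beta u'\|^2\le mA$ and

$$2\langle\xi_1,u\rangle=\|\xi_1\|^2-\|\xi_2\|^2+\|u\|^2,\qquad 2\langle\xi_1,u'\rangle\ge\|\xi_2\|^2-\|\xi_3\|^2-\|u\|^2.$$

Since $\beta\le0$, it follows that

$$\|\zeta\|^2\le\|\xi_1\|^2+\vartheta(\|\xi_1\|^2-\|\xi_2\|^2)+\beta(\|\xi_2\|^2-\|\xi_3\|^2)+m\|u\|^2+mA.$$

Apply convexity of $\|\cdot\|^2$, with weights $1-m,\vartheta,|\beta|$, to $\xi_0-\xi_1=(\xi_0-\zeta)+\vartheta u+\beta u'$. This gives

$$\|\xi_0-\zeta\|^2\ge(1-m)(\|\xi_0-\xi_1\|^2-A).$$

Insert the last two estimates into the identity

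$$\|\xi_0\|^2=\|\zeta\|^2+\rho(\|w\|^2-\|\zeta\|^2)-\nu\|\xi_0-\zeta\|^2.$$

The result is (3.2) with the additional term $[m(1+m)-\kappa_1(1-m)]\|u\|^2$ on the right. By (3.1), that term is nonpositive. □

For $J\subset[N]$, put $\Gamma_J=C\cap\bigcap_{i\in J}\mathcal T_i^{-1}(Q_i)$.

**Lemma 3.6.** *Under Assumptions 3.1 and 3.2, the following hold for every choice of $\{I_n\}$.*

*(i) The sequence $\{x_n\}$ is bounded, and $\lim\|x_n-p\|$ exists for every $p\in\Gamma$.*

*(ii) The sequences $x_{n+1}-x_n$, $y_n-x_n$, $w_n-x_n$ and $d_n$ tend to zero.*

*(iii) Let $p\in\Gamma_J$, $n_k\to\infty$ and $n_k'\ge n_k$. If $I_n\subset J$ whenever $n_k\le n<n_k'$, then*

$$\|x_{n_k'}-p\|^2\le\|x_{n_k}-p\|^2+o(1).$$

**Proof.** Put $y_n'=y_n-\gamma_ng_n$ and $E_n(p)=E(x_n-p,x_{n-1}-p,x_{n-2}-p)$. For $p\in\Gamma_{I_n}$, Lemma 2.1 gives $\langle g_n,y_n-p\rangle\ge d_n^2$. In particular, $g_n=0$ forces $d_n=0$. Expanding $\|y_n'-p\|^2$ and using Lemma 2.1 for $P_C$, we obtain from (3.2)

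$$E_{n+1}(p)\le E_n(p)-\rho\Big(\frac{2-\chi_n}{\chi_n}\|y_n'-y_n\|^2+\|w_n-y_n'\|^2\Big),\qquad p\in\Gamma_{I_n}.\tag{3.3}$$

For $p\in\Gamma$, this holds for all $n$. Hence $E_n(p)$ converges, $\{x_n\}$ is bounded, and $y_n'-y_n\to0$, $w_n-y_n'\to0$. With $L=\max_i\|\mathcal T_i\|$, we have $\|g_n\|\le Ld_n$. Therefore $\chi_nd_n\le L\|y_n'-y_n\|\to0$.

Next,

$$x_{n+1}-x_n=\vartheta(x_n-x_{n-1})+\beta(x_{n-1}-x_{n-2})+\rho(w_n-y_n).$$

Taking upper limits of norms and using $m<1$ gives $x_{n+1}-x_n\to0$, and (ii) follows. Consequently, for every fixed $p\in H$,

$$E_n(p)=(1-\vartheta-\beta)\|x_n-p\|^2+o(1).$$

Since $1-\vartheta-\beta>0$, assertions (i) and (iii) follow from (3.3). □

**Theorem 3.7.** *Suppose that Assumptions 3.1 and 3.2 hold and that $\{I_n\}$ is fair. Suppose also that there are an integer $s\ge1$ and a block family $\mathcal B$ with the chain property such that*

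$$J_n:=I_n\cup\dots\cup I_{n+s-1}\in\mathcal B\quad\text{for all large }n.$$

*Then the sequence $\{x_n\}$ generated by Algorithm 3.3 converges weakly to a point of $\Gamma$.*

**Proof.** By Lemma 3.6(ii) and weak lower semicontinuity of distance functions,

$$n_k\to\infty,\quad x_{n_k}\rightharpoonup v,\quad J_{n_k}=B\ \text{ for all }k\quad\Longrightarrow\quad v\in\Gamma_B.\tag{3.4}$$

Call $(v,J)$ a *marked pair* if $J$ is a union of members of $\mathcal B$, $v\in\Gamma_J$, and there are $n_k\to\infty$ with $x_{n_k}\rightharpoonup v$ and $J_{n_k}\subset J$. Since $\mathcal B$ is finite, (3.4) shows that every weak cluster point belongs to a marked pair.

Let $(v,J)$ be marked, with $J\ne[N]$. By fairness, there is a first $n_k'>n_k$ with $J_{n_k'}\not\subset J$. Passing to a subsequence, we may assume that

$$J_{n_k'-1}=B,\qquad J_{n_k'}=B',\qquad x_{n_k'}\rightharpoonup v'.$$

Then $x_{n_k'-1}\rightharpoonup v'$ as well. By (3.4), the pair $(v',B\cup B')$ is marked. By Lemma 2.4, $J\subsetneq B\cup B'$.

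Lemma 3.6(iii), applied to the point $v\in\Gamma_J$, gives $\|x_{n_k'}-v\|^2\le\|x_{n_k}-v\|^2+o(1)$. For $p\in\Gamma$, expand both sides using

$$\|x_n-v\|^2=\|x_n-p\|^2-2\langle x_n-p,v-p\rangle+\|v-p\|^2.$$

By Lemma 3.6(i), we get $\langle v'-p,v-p\rangle\ge\|v-p\|^2$. Hence

$$\|v-p\|\le\|v'-p\|\qquad\text{for all }p\in\Gamma.\tag{3.5}$$

Start from any weak cluster point $v$ and repeat this construction. The index set grows each time, so we reach a marked pair $(v^*,[N])$ after finitely many steps. Then $v^*\in\Gamma$. Applying (3.5) at each step with $p=v^*$ gives $v=v^*$. Thus every weak cluster point lies in $\Gamma$, and Lemma 2.2 applies. □

## 4. Necessity of the chain property

We first construct a polygonal path that does not converge weakly. We then turn its moves into projections onto half-spaces. Finally, we collect these half-spaces into three cones and make Algorithm 3.3 follow the path.

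**Definition 4.1.** A *path* is a bounded sequence $W_0,W_1,\dots$ in a Hilbert space with nonzero steps $D_k=W_k-W_{k-1}$. Move $k$ is the passage from $W_{k-1}$ to $W_k$, and it carries a colour $c(k)\in\{0,1,2\}$. Move $k$ *controls* move $l$ if $l\ge k$ and $c(k)\in\{0,c(l)\}$. Move $k$ is called

- *expanding* if $D_k$ has nonnegative inner product with both endpoints of every move that it controls, including itself;
- *erasing* if $\langle D_k,W_l\rangle=0$ for all $l\ge k$;
- *projective* if $\langle D_k,W_k\rangle=0$ and $D_k$ has nonnegative inner product with both endpoints of every move $l>k$ that it controls.

An index $l$ is *free* if $\langle D_k,W_l\rangle\ge0$ for all $k\le l$. A path is *oscillating* if it has infinitely many free indices and does not converge weakly.

**Lemma 4.2.** *There is an oscillating path in a separable Hilbert space all of whose moves are expanding or erasing.*

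**Proof.** Let $G=L^2(\mathbb R)\oplus\ell^2\oplus\ell^2$. In the first summand, take $\varphi_t(x)=(4/\pi)^{1/4}e^{-2(x-t)^2}$, so that

$$\langle\varphi_s,\varphi_t\rangle=e^{-(s-t)^2}.$$

In the second, take mutually orthogonal vectors $f_r$, $r\ge1$, of norm $3e^4$. In the third, take orthonormal vectors $\psi_j$, $j\ge1$.

*Step 1: edges.* For $k\ge0$ and $r\ge1$, put

$$t_k=\sum_{j=1}^k\frac1j,\qquad v_k=\exp\Big(2\sum_{j=1}^k\frac1{j^2}\Big)\varphi_{t_k},\qquad k_r=4^r.$$

Then $\|v_k\|\le e^4$ and $t_{k_{r+1}}-t_{k_r}\ge1$. An *edge* is one of the following triples $(p,q,\theta)$:

- trunk edge $k\ge1$ is $(v_{k-1},\ v_k,\ e^{-1/k^2})$;
- branch edge $r\ge1$ is $(2v_{k_r}+f_r,\ v_{k_{r+1}}+2f_r,\ 3/4)$.

List the trunk edges in their natural order, and insert branch edge $r$ immediately after trunk edge $k_{r+1}$. Denote the $b$th item of this list by $(p_b,q_b,\theta_b)$, and set

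$$\Delta_b=\theta_bq_b-p_b,\qquad \Delta_b'=\tfrac12(1-\theta_b)q_b,\qquad \mathcal E_b=\operatorname{conv}\{p_b,q_b,\theta_bq_b\}.$$

Thus $q_b-p_b=\Delta_b+2\Delta_b'$. We claim that

$$\langle\Delta_a,v_l\rangle\ge0\quad\text{if}\quad
\begin{cases}\text{item }a\text{ is trunk edge }k\text{ and }l\ge k-1,\ \text{or}\\ \text{item }a\text{ is branch edge }r\text{ and }l\ge k_{r+1}.\end{cases}\tag{4.1}$$

Indeed, for $k'<k$,

$$\log\frac{\langle v_k,v_l\rangle}{\langle v_{k'},v_l\rangle}=2\sum_{k'<j\le k}\frac1{j^2}+(t_k-t_{k'})(2t_l-t_k-t_{k'}).$$

This is at least $1/k^2$ when $k'=k-1\le l$. It is at least $1$ when $k'=k_r$ and $k=k_{r+1}\le l$. Since $3e/4>2$, (4.1) follows.

We also have

$$\langle\Delta_a,f_r\rangle\ge0\ \text{ for all }r,\qquad \langle\Delta_a,z\rangle\ge0\ \text{ for all }z\in\mathcal E_a.\tag{4.2}$$

The first inequality is immediate. For a trunk edge, the second follows from (4.1). For a branch edge, it follows from $\langle\Delta_a,p_a\rangle\ge\frac92e^8-4e^8$ and $\langle\Delta_a,q_a\rangle\ge9e^8-2e^8$.

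*Step 2: offsets.* The triangles $\mathcal E_b$ are uniformly bounded, and any two points of their union have positive inner product. Hence

$$\mu_{ab}:=\min_{z\in\mathcal E_b}\langle\Delta_a',z\rangle>0.$$

There is also $\Lambda>0$ with $|\langle\Delta_a,z\rangle|\le\Lambda$ for all $a$ and all $z\in\bigcup_b\mathcal E_b$.

For positive integers $M_j$, write

$$\sigma_j=(\mu_{jj}/M_j)^{1/2},\qquad \eta_j=\Lambda(\mu_{jj}M_j)^{-1/2},$$

so that $\sigma_j\eta_j=\Lambda/M_j$. Take $M_1=1$, and choose $M_2,M_3,\dots$ successively so large that

$$\eta_j^2\le2^{-j}\frac{\mu_{ab}}{M_a},\qquad \frac{\Lambda}{M_j}\le\frac{\mu_{aj}}{2M_a}\qquad\text{for all }a,b<j.$$

Define

$$U_b=\sum_{j>b}\eta_j\psi_j,\qquad V_b=\sigma_b\psi_b.$$

These vectors are uniformly bounded and have nonnegative coordinates. The product $\langle U_a,U_b\rangle$ equals $\sum_{j>\max(a,b)}\eta_j^2$. The product $\langle U_a,V_b\rangle$ equals $\Lambda/M_b$ if $b>a$, and is zero otherwise. Therefore

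$$\langle U_a,U_b+V_b\rangle\le\frac{\mu_{ab}}{M_a},\qquad \langle V_a,V_b\rangle\le\frac{\mu_{ab}}{M_a}\qquad\text{for all }a,b,\tag{4.3}$$

$$\langle V_a,U_b\rangle=\frac{\Lambda}{M_a}\qquad\text{for }b<a.\tag{4.4}$$

*Step 3: the path.* To *cross* item $b$ means to start at $p_b$ and repeat the following four moves $M_b$ times. The last column records the component in the third summand of $G$.

| Step | Colour | Offset after the move |
|---|---|---|
| $U_b$ | 0 | $U_b$ |
| $V_b+\Delta_b/M_b$ | 2 | $U_b+V_b$ |
| $-U_b+\Delta_b'/M_b$ | 0 | $V_b$ |
| $-V_b+\Delta_b'/M_b$ | 1 | $0$ |

The crossing ends at $q_b$. After subtracting their offsets, all points of the crossing lie in $\mathcal E_b$.

The path consists of rounds $r=1,2,\dots$. Round $r$ starts at $v_{k_r}$ and has four parts.

- (R1) Make the step $v_0+f_r$, with colour 0.
- (R2) Cross trunk edges $1,\dots,k_r$, with all points translated by $v_{k_r}+f_r$. This ends at $2v_{k_r}+f_r$.
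- (R3) Cross branch edge $r$, without translation. This ends at $v_{k_{r+1}}+2f_r$.
- (R4) Make the step $-2f_r$, with colour 0.

Every point of round $r'$ therefore has the form

$$W=z+o+\tau,\qquad z\in\mathcal E_b,\quad o\in\{0,U_b,V_b,U_b+V_b\},\quad \tau\in\{0,v_{k_{r'}}+f_{r'}\}.\tag{4.5}$$

For the endpoints of a move within a crossing, we take $b$ to be the item being crossed and $\tau$ its translation. In particular, the path is bounded.

At the starts of the rounds, $\langle v_{k_r},\varphi_0\rangle\to0$. Immediately after each move (R1), the inner product with $\varphi_0$ is at least one. Hence the path does not converge weakly.

*Step 4: the moves.* Move (R4) is erasing, since $f_r$ never occurs again. The steps $v_0+f_r$ and $U_a$ have nonnegative inner product with every point (4.5). By (4.3), so does $-U_a+\Delta_a'/M_a$. Thus all other moves of colour 0 are expanding.

Endpoints of moves of colour 1 have $o\in\{0,V_b\}$. The second inequality in (4.3) shows that the moves of colour 1 are expanding.

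It remains to consider a step $V_a+\Delta_a/M_a$ of colour 2, made in round $r$. Let $W$ be an endpoint of this move or of a later move of colour 2, in round $r'\ge r$. Then $o\in\{U_b,U_b+V_b\}$ in (4.5).

First, $\langle\Delta_a,\tau\rangle\ge0$ by (4.1) and (4.2). Indeed, if item $a$ is trunk edge $k$, then $k\le k_r\le k_{r'}$. If it is branch edge $r$ and $\tau\ne0$, then $r'>r$.

If $b<a$, then (4.4) gives

$$\langle V_a+\Delta_a/M_a,W\rangle\ge\frac{\Lambda+\langle\Delta_a,z\rangle}{M_a}\ge0.$$

If $b\ge a$, it suffices to show that $\langle\Delta_a,z\rangle\ge0$. For $b=a$ this is (4.2). For $b>a$ there are two cases.

- Item $b$ is trunk edge $l$. The order of the list gives $l>k$ if item $a$ is trunk edge $k$, and $l>k_{r+1}$ if item $a$ is branch edge $r$. So (4.1) applies to $v_{l-1}$ and $v_l$.
- Item $b$ is branch edge $r'$. Then $k\le k_{r'}$ if item $a$ is trunk edge $k$, and $r'>r$ if item $a$ is branch edge $r$. So (4.1) applies to $v_{k_{r'}}$ and $v_{k_{r'+1}}$, and (4.2) applies to $f_{r'}$.

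Thus the moves of colour 2 are expanding.

Finally, (4.1) gives $\langle\Delta_a,v_{k_r}\rangle\ge0$ for every item $a$ crossed before round $r$. All steps of colours 0 and 1 also have nonnegative inner product with $v_{k_r}$. Hence each round starts at a free index. □

**Lemma 4.3.** *There is an oscillating path in a separable Hilbert space all of whose moves are projective.*

**Proof.** Take the path of Lemma 4.2 and let $R=\sup_k\|W_k\|$. Dividing an expanding move into equal parts of the same colour preserves all the stated properties. We may therefore assume that

$$\sum_{k\text{ expanding}}\|D_k\|^2\le R^2.$$

Adjoin a further copy of $\ell^2$, with orthonormal basis $h_0,h_1,\dots$. We construct points $Y_k=W_k+s_kh_k$, beginning with $s_0=4R$. Stage $k$ leads from $Y_{k-1}$ to $Y_k$ through finitely many moves of colour $c(k)$. Assume inductively that $s_{k-1}\ge3R$.

If move $k$ is erasing, write $Y_{k-1}=W_k+z$, where $z=s_{k-1}h_{k-1}-D_k$.

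If move $k$ is expanding, then $0\le\langle D_k,W_k\rangle\le2R^2$. Hence the equation

$$s(s_{k-1}-s)=\langle D_k,W_k\rangle\tag{4.6}$$

has a root $s\in[s_{k-1}/2,s_{k-1}]$. Since $s\ge R$, we have $s_{k-1}-s\le\|D_k\|$. Make a preliminary move from $Y_{k-1}$ to $W_k+z$, where $z=sh_{k-1}$. By (4.6), its step is orthogonal to its final point. It therefore lowers the squared norm by at most $2\|D_k\|^2$.

In both cases $z\ne0$ is orthogonal to $W_k$ and $h_k$. Put $z_\alpha=(\cos\alpha)z+(\sin\alpha)\|z\|h_k$. For an integer $M\ge2$ and $\omega=\pi/(2M)$, move through the points

$$W_k+(\cos\omega)^jz_{j\omega},\qquad j=0,\dots,M.\tag{4.7}$$

The last of them defines $Y_k$. Since $(\cos\omega)^M\to1$ as $M\to\infty$, we can make this rotation lower the squared norm by at most $2^{-k}R^2$. The total loss through stage $k$ is then at most $3R^2$. Hence $s_k^2\ge12R^2$, and the induction continues. Norms never increase, so the new path is bounded.

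Every point of stage $l$ has its $G$-component in $[W_{l-1},W_l]$. Its remaining component is a nonnegative combination of $h_{l-1}$ and $h_l$.

The $j$th step in (4.7) is a positive multiple of

$$z_{j\omega}'=-(\sin j\omega)z+(\cos j\omega)\|z\|h_k.$$

We have $\langle z_\alpha',z_{\alpha'}\rangle=\|z\|^2\sin(\alpha'-\alpha)$. Thus this step is orthogonal to its final point, and has nonnegative inner product with the remaining points of the stage. Points of later stages are orthogonal to $z$ and have nonnegative $h_k$-coordinate. The step therefore has nonnegative inner product with all later points.

The preliminary step is $D_k-(s_{k-1}-s)h_{k-1}$. Each point (4.7) has $h_{k-1}$-coordinate at most $s$, so its inner product with this step is nonnegative by (4.6). For a point of stage $l>k$, the inner product equals that of $D_k$ with the point's $G$-component. It is nonnegative if move $k$ controls move $l$, and also if the point is $Y_l$ with $l$ free.

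Hence every new move is projective, and $Y_l$ occurs at a free index whenever $l$ was free. Since $Y_l$ has $G$-component $W_l$, the new path does not converge weakly. □

**Theorem 4.4.** *Let $\mathcal B$ be a block family without the chain property. Let $\rho,\vartheta,\beta$ satisfy Assumption 3.2, and let $\chi_n\equiv\chi\in(0,2)$. Then there is an instance of (1.1) in a separable Hilbert space with the following properties:*

*(i) each $\mathcal T_i$ is the identity, $C$ is a hyperplane through $0$, and each $Q_i$ is a closed convex cone, so that $0\in\Gamma$;*

*(ii) for suitable starting points, weights and a fair sequence $I_n\in\mathcal B$, the sequence generated by Algorithm 3.3 does not converge weakly.*

**Proof.** Let $\{X_k\}$ be the path of Lemma 4.3, in a space $G'$. Choose $\delta>0$ so small that no sequence staying within $\delta$ of $\{X_k\}$ converges weakly. This is possible because some continuous linear functional has distinct upper and lower limits along the path. Write

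$$X_{k-1}=X_k+\ell_ku_k,\qquad \ell_k>0,\quad\|u_k\|=1.$$

Then $\langle u_k,X_k\rangle=0$ and $\|X_k\|\le\|X_0\|$.

*Step 1: the sets.* Put $H=G'\times\mathbb R$ and $C=G'\times\{0\}$, and identify $C$ with $G'$. For positive numbers $\epsilon_1>\epsilon_2>\cdots$, chosen below, and $c\in\{0,1,2\}$, define

$$K_c=\{(x,t):\ t\ge0,\ \ t\ge\epsilon_k\langle u_k,x\rangle\text{ whenever }c(k)\in\{0,c\}\}.$$

These are closed convex cones, and $K_1\cup K_2\subset K_0$.

Since the chain property fails, there are $B_0,B_1,B_2\in\mathcal B$ and indices

$$i_1\in B_1\setminus(B_0\cup B_2),\qquad i_2\in B_2\setminus(B_0\cup B_1).$$

Set $Q_{i_1}=K_1$, $Q_{i_2}=K_2$, and $Q_i=K_0$ for all other $i$. We always put weight one on a single maximizing index. Every iteration then has the form $w_n=S_cy_n$ for some $c$, where

$$S_c=P_C\big((1-\chi)I+\chi P_{K_c}\big).$$

Because $K_1,K_2\subset K_0$, we may choose the index so that block $B_c$ produces $S_c$.

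Such an iteration acts on the state $(x_n,x_{n-1},x_{n-2})$ by

$$F_c(\xi)=\big((1-\rho)\zeta(\xi)+\rho S_c\zeta(\xi),\ \xi_1,\ \xi_2\big).$$

The map $S_c$ is nonexpansive. Applying (3.2) to the difference of two states gives

$$|F_c\xi-F_c\xi'|\le|\xi-\xi'|.\tag{4.8}$$

*Step 2: the slopes.* Put $\overline X_k=(X_k,X_k,X_k)$, $\delta_k=c_0\delta\,2^{-k}/3$ and $a_k=\rho\chi\epsilon_k^2/(1+\epsilon_k^2)$. Consider the polynomial

$$\lambda^3-(1-a_k)\big[(1+\vartheta)\lambda^2-(\vartheta-\beta)\lambda-\beta\big].\tag{4.9}$$

Its value at $1$ is $a_k>0$. For $a_k=0$ it equals $(\lambda-1)(\lambda^2-\vartheta\lambda-\beta)$, which is negative on $(\vartheta,1)$. So for small $\epsilon_k$ it has a root $\lambda_k\in(0,1)$, which can be taken as close to $1$ as we wish. Define

$$Z_{k,j}=\overline X_k+(1-a_k)\ell_k\lambda_k^j\,(\lambda_k^2u_k,\lambda_ku_k,u_k),\qquad j\ge0.$$

Choose $\epsilon_k$ small and then an integer $n_k\ge1$ large, so that

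$$|Z_{k,0}-\overline X_{k-1}|\le\delta_k,\qquad |Z_{k,n_k}-\overline X_k|\le\delta_k.\tag{4.10}$$

Require the next slope to satisfy, in addition,

$$\epsilon_{k+1}\|X_0\|\le\frac{\epsilon_k\ell_k\lambda_k^{n_k+2}}{1+\epsilon_k^2},\tag{4.11}$$

$$|(z,0,0)|\le\delta_k\quad\text{whenever }\|z\|\le2\epsilon_{k+1}\|X_0\|.\tag{4.12}$$

Each slope is subject to finitely many smallness conditions. The choices can therefore be made in the order $\epsilon_1,n_1,\epsilon_2,n_2,\dots$.

*Step 3: following one move.* Let $y=X_k+\alpha u_k$, where $\ell_k\lambda_k^{n_k+2}\le\alpha\le\ell_k$. The projection of $y$ onto the half-space $\{t\ge\epsilon_k\langle u_k,x\rangle\}$ is

$$(X_k+\alpha'u_k,\ \epsilon_k\alpha'),\qquad \alpha'=\frac{\alpha}{1+\epsilon_k^2}.$$

Its first component lies in $[X_{k-1},X_k]$. Since all moves are projective, this point satisfies the constraints of $K_{c(k)}$ with index below $k$. By (4.11), it satisfies those with index above $k$. As $K_{c(k)}$ is contained in the half-space, the point equals $P_{K_{c(k)}}y$. Hence

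$$(1-\rho)y+\rho S_{c(k)}y=X_k+(1-a_k)\alpha u_k.$$

Since $\lambda_k$ is a root of (4.9), $\zeta(Z_{k,j})=X_k+\ell_k\lambda_k^{j+3}u_k$. Therefore $F_{c(k)}Z_{k,j}=Z_{k,j+1}$ for $0\le j<n_k$. By (4.8) and (4.10),

$$|F_{c(k)}^{\,n_k}\xi-\overline X_k|\le|\xi-\overline X_{k-1}|+2\delta_k\qquad\text{for all }\xi.\tag{4.13}$$

If $k$ is free, then $(X_k,\epsilon_{k+1}\|X_0\|)$ belongs to all three cones. Thus $F_c\overline X_k-\overline X_k=(z,0,0)$ with $\|z\|\le2\epsilon_{k+1}\|X_0\|$. By (4.8) and (4.12),

$$|F_c\xi-\overline X_k|\le|\xi-\overline X_k|+\delta_k\qquad\text{for all }\xi\text{ and }c.\tag{4.14}$$

*Step 4: the order.* Start with $x_{-1}=x_0=x_1=X_0$. At stage $k$, use block $B_{c(k)}$ for $n_k$ iterations. If $k$ is free, add one iteration with the next block in a fixed cyclic listing of $\mathcal B$. There are infinitely many free indices, so the order is fair.

By (4.13) and (4.14), the state after stage $k$ is within $3\sum_j\delta_j=c_0\delta$ of $\overline X_k$ in the seminorm. By Lemma 3.5, the corresponding iterate is within $\delta$ of $X_k$. This subsequence of $\{x_n\}$ does not converge weakly. □

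Theorem 3.7 with $s=1$ and Theorem 4.4 give the announced characterization.

**Corollary 4.5.** *Fix $\rho,\vartheta,\beta$ as in Assumption 3.2 and a block family $\mathcal B$. The following are equivalent.*

*(i) The family $\mathcal B$ has the chain property.*

*(ii) Algorithm 3.3 converges weakly to a solution for every consistent problem (1.1), every fair sequence $I_n\in\mathcal B$, and all starting points, weights and admissible step factors.*

**Corollary 4.6.** *In $\ell^2$ there are four closed convex cones, one of them a hyperplane, and a sequence of successive metric projections onto them that uses each cone infinitely often and does not converge weakly.*

**Proof.** Apply Theorem 4.4 to $\mathcal B=\{\{1\},\{2\},\{3\}\}$ with $\vartheta=\beta=0$, $\rho=2/3$ and $\chi=3/2$. The space constructed there is separable and infinite-dimensional, hence isometric to $\ell^2$. Write $I_n=\{i_n\}$. Since $P_C$ is linear, $x_1\in C$ and $\rho\chi=1$, the iteration is $x_{n+1}=P_CP_{Q_{i_n}}x_n$. □

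## 5. Examples

Throughout this section, Assumptions 3.1 and 3.2 hold and all orders are fair.

**Example 5.1.** The family $\{[N]\}$ has the chain property. With $s=1$, Theorem 3.7 recovers [5, Theorem 3.7]. With general $s$, it covers all orders with bounded gaps.

**Example 5.2.** The family of all blocks with at least $N-1$ elements has the chain property. Hence it suffices that every $s$ consecutive iterations examine at least $N-1$ distinct output sets. The omitted set may change, and it may be omitted for arbitrarily long periods. This allows schedules that examine only one output set per iteration.

By contrast, the family of all blocks of size $q$, where $1\le q\le N-2$, lacks the chain property. To see this, replace one element of a block by either of two indices outside it. Thus one may freely skip one output set per iteration, but not two.

**Example 5.3.** Every block family with two members has the chain property. If the output sets are divided into two groups, the groups may therefore be processed in any fair order. For a partition into three nonempty groups, this is false in general.

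**Example 5.4.** The family $\{\{1,2\},\{1,3\}\}$ has the chain property, but $\{\{1\},\{1,2\},\{1,3\}\}$ does not. Extra iterations devoted to a set that is already examined at every step can therefore destroy weak convergence.

## 6. Conclusion

We have extended the weak convergence theorem of [5] to fair orders drawn from any block family with the chain property, and shown that no other block family admits such an extension. The counterexample also answers in the negative the weak convergence question for unrestricted products of projections onto finitely many convex sets. The characterization concerns block families rather than individual orders. We do not claim that the parameter condition (3.1) is optimal, and we give no convergence rate.

## References

[1] Censor Y, Elfving T. A multiprojection algorithm using Bregman projections in a product space. Numer Algorithms 1994;8:221–39.

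[2] Byrne C. Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Problems 2002;18:441–53.

[3] Reich S, Truong MT, Mai TNH. The split feasibility problem with multiple output sets in Hilbert spaces. Optim Lett 2020;14:2335–53.

[4] Reich S, Tuyen TM, Ha MTN. An optimization approach to solving the split feasibility problem in Hilbert spaces. J Global Optim 2021;79:837–52.

[5] Okeke CC, Okorie KO, Nwakpa CE, Mewomo OT. Two-step inertial accelerated algorithms for solving split feasibility problem with multiple output sets. Commun Nonlinear Sci Numer Simul 2025;141:108461.

[6] Bauschke HH, Borwein JM. On projection algorithms for solving convex feasibility problems. SIAM Rev 1996;38:367–426.

[7] Kolobov VI, Reich S, Zalas R. Weak, strong, and linear convergence of a double-layer fixed point algorithm. SIAM J Optim 2017;27:1431–58.

[8] Amemiya I, Ando T. Convergence of random products of contractions in Hilbert space. Acta Sci Math (Szeged) 1965;26:239–44.

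[9] Bruck RE. Random products of contractions in metric and Banach spaces. J Math Anal Appl 1982;88:319–32.

[10] Dye JM, Reich S. Unrestricted iterations of nonexpansive mappings in Hilbert space. Nonlinear Anal 1992;18:199–207.

[11] Borodin PA, Kopecká E. Weak limits of consecutive projections and of greedy steps. Proc Steklov Inst Math 2022;319:56–63.

[12] Hundal HS. An alternating projection that does not converge in norm. Nonlinear Anal 2004;57:35–61.

[13] Matoušková E, Reich S. The Hundal example revisited. J Nonlinear Convex Anal 2003;4:411–27.

[14] Kopecká E, Müller V. A product of three projections. Studia Math 2014;223:175–86.

[15] Maulén JJ, Fierro I, Peypouquet J. Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791.

[16] Bauschke HH, Combettes PL. Convex analysis and monotone operator theory in Hilbert spaces. 2nd ed. Cham: Springer; 2017.
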